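\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Fourier transform MCMC, stable distributions, and the optimal dimension exponent of the Metropolis random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fourier transform MCMC runs a Markov chain on the density proportional to the modulus of a characteristic function. Belomestny and Iosipoi proved geometric ergodicity of the Metropolis random walk for elliptically contoured $\alpha$-stable laws with $\alpha>1$, with no estimate in the dimension $d$. For each fixed $0<\alpha<2$, we determine up to logarithmic factors the warm-start mixing time of the best tuned random walk, in the worst case over all nondegenerate $\alpha$-stable laws. It is $d$ for $\alpha\ge1/2$ and $d^{2/(1+2\alpha)}$ for $\alpha<1/2$. The lower bound holds for a single law in each dimension and for every symmetric proposal, and also for hit-and-run and random scan Gibbs sampling in any basis. The upper bound holds for every spectral measure, with a Gaussian proposal that depends on this measure and on the accuracy. We also show that adding a compound Poisson term to a stable law can make all these chains exponentially slow.
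\end{abstract}
\end{frontmatter}

\section*{Introduction}

Multivariate stable distributions are a standard model for heavy tailed data. Their densities are rarely available, while their characteristic functions are explicit. To integrate against such a distribution $\pi$, \citet{BI} proposed to simulate a Markov chain with invariant density $p\propto|\mathcal F[\pi]|$ and to apply Parseval's formula. Under a condition on the proposal, they showed that the Metropolis--Hastings random walk (MHRW) for $p$ is geometrically ergodic when $\pi$ is elliptically contoured and $\alpha$-stable with $1<\alpha\le2$. The method is meant for high dimensions, and geometric ergodicity does not say how its cost grows with $d$.

In this paper we find the best guarantee that can hold for all $\alpha$-stable laws. For $d\ge2$ put
\begin{equation}\label{eq:T}
T=T_\alpha(d)=\begin{cases} d, & 1/2<\alpha<2,\\ d\log d, & \alpha=1/2,\\ d^{2/(1+2\alpha)}, & 0<\alpha<1/2.\end{cases}
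\end{equation}
We construct an $\alpha$-stable law for which MHRW needs at least $c_\alpha T$ steps from some warm start, whatever the symmetric proposal. Conversely, for every nondegenerate $\alpha$-stable law, a suitable Gaussian proposal mixes from any warm start in $T$ steps, up to logarithmic factors. The dimension exponent therefore does not change at $\alpha=1$, below which $p$ is not log-concave and has no exponential moments. It changes at $\alpha=1/2$, because the heavy tails of $\pi$ reappear as cusps of $p$.

The order $d$ is the familiar cost of MHRW for product targets, see \citet{RGG} and, under weaker regularity, \citet{DLMR}. Slower scaling is known for products of discontinuous densities \citep{NRY} and of densities with fractional Brownian roughness \citep{VK}. These two works fix the form of the proposal, and a product target can always be updated one coordinate at a time. Our example has no favourable direction at all. The scale $d^{-1/(1+2\alpha)}$ behind \eqref{eq:T} is the classical rate for estimating the location of a cusp \citep{PR,IH}.

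Beyond products, \citet{ALPWa} obtained the order $d$ for smooth, well conditioned, strongly log-concave targets. \citet{ALPWb} treated heavy tailed targets with smooth potentials, and \citet{LT} allowed a Lipschitz nonsmooth term under an isoperimetric assumption. For $\alpha<1$ our potential is neither convex nor locally Lipschitz. In place of smoothness we use the fact that, for an infinitely divisible $\pi$, the density $p$ has the form of a ferromagnetic model in the sense of \citet{Gin}. This leads to upper and lower estimates for the effect of a shift on $p$, and both of our bounds rest on them.

Section~\ref{sec:frame} fixes the setting and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:mix} states the main theorem and proves the upper bound. The examples that give the lower bounds are in Section~\ref{sec:ex}. Section~\ref{sec:disc} discusses the scope of the results.

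\section{General framework}\label{sec:frame}

Fix $0<\alpha<2$ and $d\ge2$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. The symbol $\asymp$ refers to such constants.

Let $\pi$ be a nondegenerate, possibly skewed, $\alpha$-stable law on $\R^d$. By \citet[Theorem 2.3.1]{ST},
\[
|\mathcal F[\pi](u)|=e^{-\psi(u)},\qquad \psi(u)=\int_{S^{d-1}}|\ip{\theta}{u}|^\alpha\,\sigma(d\theta),
\]
where the spectral measure $\sigma$ is finite and is not carried by a hyperplane through the origin. Equivalently,
\begin{equation}\label{eq:LK}
\psi(u)=\int(1-\cos\ip ux)\,\nu(dx),
\end{equation}
where $\nu$ is a multiple, depending only on $\alpha$, of $r^{-1-\alpha}dr\,\sigma(d\theta)$ in the coordinates $x=r\theta$. The target density is $p=e^{-\psi}/C_p$, and $U$ always denotes a vector with density $p$. For $g\in L^1\cap L^2$, the method of \citet{BI} replaces the expectation in
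\begin{equation}\label{eq:pars}
\E_\pi[g]=\frac{C_p}{(2\pi)^d}\,\E\Bigl[\mathcal F[g](-U)\frac{\mathcal F[\pi](U)}{|\mathcal F[\pi](U)|}\Bigr]
\end{equation}
by an ergodic average.

We call $\sigma$ \emph{isotropic} if $\int\theta\theta^\top\sigma(d\theta)=\Id$. In this case $\sigma$ has mass $d$, and $|u|^\alpha\le\psi(u)\le d|u|^\alpha$. The following normalisation is the position of \citet{Lew}; see \citet{SZ} for $\alpha<1$.

\begin{lemma}\label{lem:lewis}
There is an invertible matrix $A$ such that $u\mapsto\psi(Au)$ has an isotropic spectral measure.
\end{lemma}
\begin{proof}
The function $B\mapsto\int|B\theta|^\alpha\sigma(d\theta)$ is at least $\|B\|^\alpha\min_{|u|=1}\psi(u)$, so it attains its minimum on $\{\det B=1\}$. Differentiating along $e^{tM}B$ with $\tr M=0$ shows that, at a minimiser, $\int|B\theta|^{\alpha-2}B\theta(B\theta)^\top\sigma(d\theta)$ is a positive multiple of $\Id$. Rescale $B$ to make it equal to $\Id$, and take $A=B^\top$.
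\end{proof}

For $0<t\le1$, let $\omega(t)$ be $t^2$, $t^2\log(e/t)$ or $t^{1+2\alpha}$ in the three cases of \eqref{eq:T}. Then
\begin{equation}\label{eq:om1}
d\,\omega(T^{-1/2})\asymp1,\qquad \lambda^2\omega(t)\le\omega(\lambda t)\le\lambda\,\omega(t)\quad\text{for }0<\lambda\le1 .
\end{equation}
Put $\beta=1+\min(\alpha,1/2)$. For $b\in\{\beta,1+\alpha\}$ and $0<t\le1$, direct integration gives
\begin{equation}\label{eq:om2}
t^2\int_0^{1/t}\frac{r^{1-\alpha}}{(1+r)^{b}}\,dr\asymp\omega(t),\qquad
\int_{1/t}^\infty\frac{r^{-1-\alpha}}{(1+r)^{b}}\,dr\le C\omega(t).
\end{equation}

\section{MCMC algorithms and their mixing times}\label{sec:alg}

For a $p$-reversible kernel $P$, let $(X_0,X_1)$ be one step of the stationary chain, and let $\mathcal E(f)=\frac12\E(f(X_1)-f(X_0))^2$ be the Dirichlet form. For $0<\eps\le1/5$ we define the warm-start mixing time
\[
\tmix(P,\eps)=\inf\bigl\{n:\ \|\mu P^n-p\|_{\mathrm{TV}}\le\eps\ \text{ for all probability densities }\mu\le p/\eps\bigr\},
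\]
where the total variation distance takes values in $[0,1]$.

\subsection{The Metropolis--Hastings random walk}
Let $q$ be a symmetric probability measure on $\R^d$. From the state $u$, MHRW draws $H\sim q$ and moves to $u+H$ with probability $\min\{1,p(u+H)/p(u)\}$. Otherwise it stays at $u$. If $q$ has a density, then
\begin{equation}\label{eq:dir}
\mathcal E(f)=\frac12\iint (f(u)-f(u'))^2\,q(u'-u)\min\{p(u),p(u')\}\,du\,du' .
\end{equation}

\subsection{Line samplers}
A \emph{line move} in the direction of a unit vector $v$ is a $p$-reversible kernel $P$ with $P(u,u+\R v)=1$ for all $u$. A \emph{line sampler} is a mixture of line moves whose mixing law does not depend on the state. Every MHRW is a line sampler, since it is a mixture of the Metropolis kernels that propose $\pm h$ with equal probabilities. So are hit-and-run with any law of directions and the random scan Gibbs sampler in any basis.

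\section{Dependence of the mixing time on the dimension}\label{sec:mix}

\begin{theorem}\label{thm:main}
Let $0<\alpha<2$, $d\ge2$ and $0<\eps\le1/5$, and let $T$ be given by \eqref{eq:T}.
\begin{description}
\item[--] (Lower bound) There is a symmetric nondegenerate $\alpha$-stable law on $\R^d$ such that every line sampler $P$ for $p$ satisfies
\[
\tmix(P,\eps)\ge cT .
\]
\item[--] (Upper bound) Let $\pi$ be any nondegenerate $\alpha$-stable law on $\R^d$, and let $A$ be as in Lemma~\ref{lem:lewis}. For some $s>0$ depending only on $\alpha$, $d$ and $\eps$, the MHRW kernel $P$ for $p$ with proposal $\mathcal N(0,2s^2AA^\top)$ satisfies
\[
\tmix(P,\eps)\le CT\log^{2+4/\alpha}(d/\eps)\,\log(1/\eps).
\]
\end{description}
\end{theorem}

The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:kashin}.

\subsection{Shifts of the target density}

For $t>0$, let $p_t\propto e^{-t\psi}$ and define
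\[
\varphi_t(x)=\int\cos\ip ux\,p_t(u)\,du,\qquad D_t(h)=\int(1-\cos\ip hx)\,\varphi_t(x)\,\nu(dx).
\]
We write $\varphi=\varphi_1$. By Fourier inversion, $\varphi_t$ is the density with characteristic function $e^{-t\psi}$, divided by its value at zero. In particular $0\le\varphi_t\le1$. Parts (a)--(c) below use only \eqref{eq:LK} and the integrability of $e^{-t\psi}$ for $t>0$.

\begin{proposition}\label{prop:shift}
For $h\in\R^d$ and $k>0$ we have the following.
\begin{itemize}
\item[(a)] $\varphi_t(x)$, and hence $D_t(h)$, is nondecreasing in $t$.
\item[(b)] $\E\bigl[(p(U)/p(U+h))^k\bigr]\le\exp\{k(1+k)D_{1+2k}(h)\}$.
\item[(c)] $\int\sqrt{p(u)p(u+h)}\,du\le\exp\{-D_{1/2}(h)/4\}$.
\item[(d)] If $\sigma(\{\theta\})\ge1/2$, then $\varphi(r\theta)\ge c(1+r)^{-1-\alpha}$ for all $r\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
We first restrict $\nu$ to $\{|x|>1/m\}$, which makes it finite, and replace $du$ by $e^{-\eta|u|^2}du$ with $\eta>0$. For a bounded complex function $J$ put
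\[
Z(J)=\int\exp\Bigl\{\int\operatorname{Re}\bigl[J(x)e^{i\ip ux}\bigr]\nu(dx)\Bigr\}e^{-\eta|u|^2}du,
\]
and let $\E_J$ be the expectation under the normalised integrand. We use two standard arguments for ferromagnets.

First, write the real part as half the sum of two conjugate terms and expand the exponential. Since the Gaussian weight has a positive Fourier transform, comparison term by term gives
\begin{equation}\label{eq:dia}
Z(J)\le Z(K)\qquad\text{if }|J|\le K .
\end{equation}
Second, let $K\ge0$. Following \citet{Gin}, write two independent copies of $u$ as $y+z$ and $y-z$. The covariance of $\cos\ip u{x_1}$ and $\cos\ip u{x_2}$ under $\E_K$ becomes a positive multiple of
\[
\iint S(y)S(z)\exp\Bigl\{2\int K(x)\cos\ip yx\cos\ip zx\,\nu(dx)\Bigr\}dy\,dz,
\]
where $S(y)=\sin\ip y{x_1}\sin\ip y{x_2}e^{-2\eta|y|^2}$. After expansion of the exponential, each term is the integral of a square against a nonnegative measure. So the covariance is nonnegative, and $\E_K\cos\ip ux$ is nondecreasing in $K\ge0$. This gives (a). Differentiating $\log Z$ along a segment, we also obtain, for $0<t_0\le K_0\le K_1\le t_1$,
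\begin{equation}\label{eq:interp}
\int(K_1-K_0)\varphi_{t_0}\,d\nu\le\log\frac{Z(K_1)}{Z(K_0)}\le\int(K_1-K_0)\varphi_{t_1}\,d\nu .
\end{equation}

The left side of (b) is $\int e^{-(1+k)\psi(u)+k\psi(u+h)}du/\int e^{-\psi}du$. Its regularised version is $Z(J)/Z(1)$ with $J(x)=1+k-ke^{i\ip hx}$. Since $|J|^2=1+2k(1+k)(1-\cos\ip hx)$, we have
\[
1\le|J|\le1+2k,\qquad |J|-1\le k(1+k)(1-\cos\ip hx).
\]
Thus (b) follows from \eqref{eq:dia} and \eqref{eq:interp} with $K_0=1$ and $K_1=|J|$.

The left side of (c) is $\int e^{-\psi(u-h/2)/2-\psi(u+h/2)/2}du/\int e^{-\psi}du$. Its regularised version is $Z(J)/Z(1)$ with $J(x)=\cos(\ip hx/2)$. Put $K_0=(1+J^2)/2$. Then $|J|\le K_0$, $1/2\le K_0\le1$ and $1-K_0=(1-\cos\ip hx)/4$. So (c) follows with $K_1=1$.

Now let $m\to\infty$ and then $\eta\to0$. The normalising constants and the functions $\varphi_t$ converge. So does $D_t(h)$, by dominated convergence, because $\psi(h)<\infty$. Fatou's lemma on the left sides completes the proof of (a)--(c).

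For (d), let $K\in[0,1]$ be the density with respect to $\nu$ of the L\'evy measure that corresponds to $\frac12\delta_\theta$. Pass to the limit in $\E_1\cos\ip u{r\theta}\ge\E_K\cos\ip u{r\theta}$. The coordinates orthogonal to $\theta$ factor out on the right, and we get $\varphi(r\theta)\ge\varrho(r)/\varrho(0)$, where $\varrho$ is the density on $\R$ with characteristic function $e^{-|t|^\alpha/2}$. This density is continuous and positive, and $r^{1+\alpha}\varrho(r)$ has a positive limit as $r\to\infty$ \citep{Zol}.
\end{proof}

By stability, $\varphi_t(x)=\varphi(t^{-1/\alpha}x)$. A change of variables then gives
\begin{equation}\label{eq:scale}
D_t(\lambda h)=\lambda^\alpha D_{\lambda^\alpha t}(h),\qquad\lambda>0 .
\end{equation}

\subsection{The target as a Gaussian mixture}

In this subsection $\sigma=\sum_j\sigma_j\delta_{\theta_j}$ is isotropic and has finitely many atoms, with $\sigma_j>0$. No constant depends on their number. Put $a=\alpha/2$ and $\kappa=a2^a/\Gamma(1-a)$, so that $|t|^\alpha=\kappa\int_0^\infty(1-e^{-wt^2/2})w^{-1-a}dw$.

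Under a probability $\P_0$, let $N=\{(w_i,\vartheta_i)\}$ be a Poisson process with intensity $\kappa w^{-1-a}dw\,\sigma(d\theta)$, and let $Q=\sum_iw_i\vartheta_i\vartheta_i^\top$. This matrix is almost surely finite and positive definite, and $\E_0e^{-u^\top Qu/2}=e^{-\psi(u)}$. We give $(U,N)$ the joint law $C_p^{-1}e^{-u^\top Qu/2}du\,\P_0(dN)$. Then $U\sim p$, and given $N$ the vector $U$ is $\mathcal N(0,Q^{-1})$. Given $U=u$, the process $N$ is Poisson with intensity
\begin{equation}\label{eq:int}
\kappa\,e^{-w\ip\theta u^2/2}\,w^{-1-a}dw\,\sigma(d\theta).
\end{equation}
Gaussian mixtures are a standard tool for sections of $\ell_\alpha$ balls, see \citet{ENT} and \citet{BK}.

The first lemma is where the exponent in \eqref{eq:T} enters the upper bound. For $\alpha\le1/2$ it says that, on average over $\sigma$, the function $\varphi$ decays at least as fast as a one-dimensional stable density.

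\begin{lemma}\label{lem:decay}
The function $G(r)=d^{-1}\int\varphi(r\theta)\,\sigma(d\theta)$ satisfies $G(r)\le C(1+r)^{-\beta}$ for $r\ge0$.
\end{lemma}
\begin{proof}
Let $r>0$ and $\lambda=r^2/2$. By Jensen's inequality and $e^{-x}\le1/(1+x)$,
\[
\varphi(r\theta)=\E e^{-\lambda\theta^\top Q^{-1}\theta}\le\E\,\theta^\top e^{-\lambda Q^{-1}}\theta\le\E\,\theta^\top Q(Q+\lambda\Id)^{-1}\theta .
\]
Since $Q\succeq w_i\vartheta_i\vartheta_i^\top$ for each $i$,
\[
\tr Q(Q+\lambda\Id)^{-1}=\sum_iw_i\,\vartheta_i^\top(Q+\lambda\Id)^{-1}\vartheta_i\le\sum_i\frac{w_i}{w_i+\lambda}.
\]
Let $\zeta$ be standard normal, so that $\E e^{-w\ip\theta U^2/2}=\E\varphi(\sqrt w\,|\zeta|\theta)$. Isotropy and \eqref{eq:int} now give
\[
G(r)\le\kappa\int_0^\infty\frac{w}{w+r^2/2}\,\bar G(w)\,w^{-1-a}dw,\qquad \bar G(w)=\E\,G(\sqrt w\,|\zeta|).
\]
We have two implications, in which the bounds are meant on all of $(0,\infty)$.
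\begin{itemize}
\item[(i)] If $\bar G(w)\le Cw^{-b/2}$ with $0\le b<2-\alpha$, then $G(r)\le Cr^{-b-\alpha}$.
\item[(ii)] If $G(r)\le Cr^{-b}$ with $0\le b<1$, then $\bar G(w)\le Cw^{-b/2}$.
\end{itemize}
As $G,\bar G\le1$, an exponent can always be lowered. By (i) with $b=0$, the function $G$ has exponent $\alpha$. If $\alpha\le1$, then (ii) and (i) improve an exponent $b\le1$ to $\min(b,1-\alpha/2)+\alpha$. After a number of steps depending only on $\alpha$, the exponent exceeds $1$. Hence $\int_0^\infty G\le C$, and so $\bar G(w)\le Cw^{-1/2}$. A last application of (i), with $b=\max(\beta-\alpha,0)\le1$, proves the lemma.
\end{proof}

\begin{lemma}\label{lem:Q}
For $L\ge1$ we have $\P\bigl(\|Q^{-1}\|>CL^{2/\alpha-1}\bigr)\le Cde^{-L/2}$.
\end{lemma}
\begin{proof}
We use the matrix Chernoff inequality \citep[Theorem 1.1 and Remark 5.3]{Tro}. It states that if $S$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $w_0$, and $\E S\succeq\mu\Id$, then $\P(\lambda_{\min}(S)<\mu/2)\le de^{-\mu/(8w_0)}$. By truncation and binomial approximation, it also holds for Poisson sums.

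Let $F(\lambda)=\P(\lambda_{\min}(Q)<\lambda)$. Put $b=\kappa/(2\sqrt e\,(1-a))$, $w_0=(b/(8L))^{1/a}$ and $\lambda=Lw_0$. Call $u$ \emph{good} if $\sigma\{\theta:w_0\ip\theta u^2>1\}\le1/2$. On the event $Q\succeq\lambda\Id$ we have $\P(w_0\ip\theta U^2>1\mid N)\le2e^{-L/2}$. By Markov's inequality,
\[
\P(U\text{ is not good})\le F(\lambda)+4de^{-L/2}.
\]
Condition on $U=u$ with $u$ good, and let $S\preceq Q$ be the sum of the terms with $w_i\le w_0$. By \eqref{eq:int} and isotropy, its mean dominates $bw_0^{1-a}\Id=8\lambda\Id$. So $\lambda_{\min}(Q)<4\lambda$ has conditional probability at most $de^{-L}$. Therefore
\[
F(2\lambda)\le F(\lambda)+5de^{-L/2}.
\]
Here $\lambda$ is a constant multiple of $L^{1-2/\alpha}$, and halving $\lambda$ multiplies $L$ by $2^{a/(1-a)}$. Since $F(0+)=0$, summation over successive halvings gives $F(\lambda)\le5d\sum_{n\ge1}\exp\{-2^{na/(1-a)}L/2\}\le Cde^{-L/2}$.
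\end{proof}

The next lemma reduces a variance under $p$ to Gaussian variances. It relies on the convexity of $\log\det$ in the logarithms of the weights, which \citet{BS} used in the study of nonconvex gradient fields. For general decomposition bounds for mixture targets, see \citet{Qin}.

\begin{lemma}\label{lem:var}
For bounded measurable $f$, we have $\Var f(U)\le(1+2/\alpha)\,\E\Var(f(U)\mid Q)$.
\end{lemma}
\begin{proof}
We first replace $Q$ by a finite sum. Let $i=(j,l)$ with $1\le l\le n$. Under $\P_0$, let the $y_i$ be independent and uniform on $(0,n)$, and put
\[
Q_n(y)=\sum_iy_i^{-1/a}x_ix_i^\top,\qquad x_{(j,l)}=(\kappa\sigma_j/a)^{1/\alpha}\theta_j .
\]
Define the joint law of $(U,y)$ as before. Then $y$ has density proportional to $e^{-\Phi}$ on a cube, where $\Phi=\frac12\log\det Q_n$. Let $z_i=y_i^{-1/\alpha}Q_n^{-1/2}x_i$, so that $\sum_iz_iz_i^\top=\Id$. By the Cauchy--Binet formula, $\Phi$ is convex in the variables $-a^{-1}\log y_i$, and its partial derivatives in these variables are $|z_i|^2/2$. The chain rule gives
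\[
\nabla_y^2\Phi\succeq\operatorname{diag}\bigl(|z_i|^2/(\alpha y_i^2)\bigr).
\]
Let $F(y)=\E[f(U)\mid y]$, $\xi=Q_n^{1/2}U$ and $M=\Cov(f(U),\xi\xi^\top\mid y)$. Differentiation of the Gaussian density gives $\partial_iF=z_i^\top Mz_i/(\alpha y_i)$. The inequality of \citet{BL} states that $\Var F\le\E\ip{\nabla F}{(\nabla^2\Phi)^{-1}\nabla F}$ for a density proportional to $e^{-\Phi}$ on a convex domain with $\nabla^2\Phi\succ0$. Hence
\[
\Var F(y)\le\frac1\alpha\,\E\sum_i\frac{(z_i^\top Mz_i)^2}{|z_i|^2}\le\frac1\alpha\,\E\sum_i|Mz_i|^2=\frac1\alpha\,\E\tr M^2 .
\]
Given $y$, the vector $\xi$ is standard normal. So $\tr M^2=\Cov(f(U),\xi^\top M\xi\mid y)$ and $\Var(\xi^\top M\xi\mid y)=2\tr M^2$. The Cauchy--Schwarz inequality gives $\tr M^2\le2\Var(f(U)\mid y)$. By the law of total variance, the lemma holds with $Q_n$ in place of $Q$.

As $n\to\infty$, the Laplace transform of $\sum_ly_{(j,l)}^{-1/a}$ at $\lambda$ tends to $\exp\{-\Gamma(1-a)\lambda^a\}$. Thus $Q_n\to Q$ in law under $\P_0$. The weights $(\det Q_n)^{-1/2}$ are uniformly integrable, because they are bounded by a fixed multiple of $\max_j(\min_ly_{(j,l)})^{d/\alpha}$ and $\P_0(\min_ly_{(j,l)}>t)\le e^{-t}$. The Gaussian means of $f$ and $f^2$ are bounded continuous functions of a positive definite precision matrix. So both sides of the inequality converge.
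\end{proof}

\subsection{Metropolis--Hastings random walk: the upper bound}\label{sec:upper}

By a linear change of variables we may take $\sigma$ isotropic and $A=\Id$. We write $\osc f=\sup f-\inf f$.

\begin{proposition}\label{prop:wpi}
Let $\sigma$ be isotropic, let $k\ge1$ be an integer, and let $s=c_*k^{-3/2-1/\alpha}T^{-1/2}$, where $c_*=c_*(\alpha)>0$ is a sufficiently small constant. Then MHRW with proposal $\mathcal N(0,2s^2\Id)$ satisfies, for all bounded measurable $f$,
\[
\Var f(U)\le R\,\mathcal E(f)+Re^{-k}(\osc f)^2,\qquad R=CTk^{2+4/\alpha}.
\]
\end{proposition}

\begin{proof}
We may assume that $\sigma$ has finitely many atoms. Indeed, split the sphere into small cells and, by Carath\'eodory's theorem, replace $\sigma$ on each cell by finitely many atoms in its closure with the same value of $\int\theta\theta^\top d\sigma$. The resulting measures are isotropic and converge weakly to $\sigma$. Since $\psi\ge|u|^\alpha$ for all of them, their densities converge to $p$ in $L^1$. Hence the variance and the form \eqref{eq:dir} converge.

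\emph{Step 1: the acceptance ratio.} Let $H\sim\mathcal N(0,2s^2\Id)$ be independent of $U$, and let $t=1+2k$. The $L^k$ norm of $1-\cos\ip Hx$ is at most $\min(2,ks^2|x|^2)$. Put $z=\sqrt k\,t^{1/\alpha}s$, so that $z\le3^{1/\alpha}c_*k^{-1}T^{-1/2}$. By Minkowski's inequality, Lemma~\ref{lem:decay} and \eqref{eq:om2},
\[
\|D_t(H)\|_{L^k}\le Cd\int_0^\infty\min(1,ks^2r^2)\,G(t^{-1/\alpha}r)\frac{dr}{r^{1+\alpha}}
=\frac{Cd}{t}\int_0^\infty\min(1,z^2r^2)\,G(r)\frac{dr}{r^{1+\alpha}}\le\frac{Cd\,\omega(z)}t .
\]
By \eqref{eq:om1}, a small $c_*$ makes $k(1+k)\|D_t(H)\|_{L^k}\le1/e$. Then $k(1+k)D_t(H)\le1$ outside an event of probability at most $e^{-k}$. Proposition~\ref{prop:shift}(b) and Markov's inequality give
\begin{equation}\label{eq:acc}
\P\bigl(p(U)>e\,p(U+H)\bigr)\le e^{-k}+e^{1-k}\le4e^{-k}.
\end{equation}

\emph{Step 2: a local inequality.} We compare MHRW with the proximal sampler of \citet{LST}. Write $H=H_1+H_2$ with independent $\mathcal N(0,s^2\Id)$ summands, independent of $(U,N)$. Let $Y=U+H_1$, let $\tilde p$ be the density of $Y$, and put $W=p(U)/\tilde p(Y)$. Then
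\[
1/W=\E\bigl[p(U+H)/p(U)\mid U,H_1\bigr].
\]
On $\{W>2e\}$, the event in \eqref{eq:acc} therefore has conditional probability at least $1/2$. Hence $\P(W>2e)\le8e^{-k}$.

Let $U'$ be a conditionally independent copy of $U$ given $Y$, and put $W'=p(U')/\tilde p(Y)$. If $\gamma$ is the density of $H_1$, then $(Y,U,U')$ has density $p(u)p(u')\gamma(y-u)\gamma(y-u')/\tilde p(y)$. Since $q=\gamma*\gamma$, formula \eqref{eq:dir} becomes
\[
\mathcal E(f)=\frac12\,\E\frac{(f(U)-f(U'))^2}{\max(W,W')} .
\]
It follows that
\begin{equation}\label{eq:local}
\E\Var(f(U)\mid Y)=\tfrac12\E(f(U)-f(U'))^2\le2e\,\mathcal E(f)+8e^{-k}(\osc f)^2 .
\end{equation}

\emph{Step 3: from local to global.} Given $Q$, the pair $(U,Y)$ is Gaussian. By the Hermite expansion, its squared maximal correlation is $\|Q^{-1}\|/(\|Q^{-1}\|+s^2)$. Hence
\[
\Var(f(U)\mid Q)\le\bigl(1+s^{-2}\|Q^{-1}\|\bigr)\,\E\bigl[\Var(f(U)\mid Q,Y)\bigm| Q\bigr].
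\]
Apply Lemma~\ref{lem:Q} with $L=2k$, and use $\E\Var(f(U)\mid Q,Y)\le\E\Var(f(U)\mid Y)$. We obtain
\[
\E\Var(f(U)\mid Q)\le Cs^{-2}k^{2/\alpha-1}\,\E\Var(f(U)\mid Y)+Cde^{-k}(\osc f)^2 .
\]
Lemma~\ref{lem:var}, inequality \eqref{eq:local} and $d\le CT$ complete the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
This is the usual argument for weak Poincar\'e inequalities, see \citet{ALPWb}. Since $T\le d^2$, we can choose $k\asymp\log(d/\eps)$ with $Re^{-k}\le\eps^4$. We may assume that $R\ge1$. The kernels $q(u'-u)$ and $\min\{p(u),p(u')\}$ are positive semidefinite, so $P$ is a positive operator on $L^2(p)$, as in \citet{Bax}. Thus $\Var_p(Pf)\le\Var_pf-\mathcal E(f)$. Also $\osc Pf\le\osc f$. Iterating Proposition~\ref{prop:wpi} gives
\begin{equation}\label{eq:decay}
\Var_p(P^nf)\le e^{-n/R}\Var_pf+\eps^4(\osc f)^2 .
\end{equation}
Take $f=\mu/p\in[0,1/\eps]$ and $n=\lceil4R\log(1/\eps)\rceil$. The right side is at most $2\eps^2$, and by reversibility $\|\mu P^n-p\|_{\mathrm{TV}}\le\frac12\Var_p(P^nf)^{1/2}\le\eps$.
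\end{proof}

\begin{remark}
The integrand in \eqref{eq:pars} is bounded. For a bounded real $f$, the stationary covariance at lag $i$ is at most $\Var_p(P^{\lfloor i/2\rfloor}f)$. By \eqref{eq:decay}, a stationary ergodic average of length $n$ has variance at most $CRn^{-1}\Var_pf+2\eps^4(\osc f)^2$.
\end{remark}

\begin{remark}
For isotropic $\sigma$, the uniform density on the unit ball is at most $e^d\,\Gamma(1+d/\alpha)\,p$. Taking $1/\eps$ at least as large as this factor, we obtain a bound polynomial in $d$ from an explicit starting law.
\end{remark}

\subsection{Line samplers: the length of a step}

Let $v$ be a unit vector. The function $t\mapsto D_5(tv)$ is continuous, vanishes at zero, and is positive for $t>0$. By \eqref{eq:scale} and Proposition~\ref{prop:shift}(a), the ratio $D_5(tv)/t^\alpha$ is nondecreasing. So there is a unique $\tau(v)>0$ with $D_5(\tau(v)v)=1$. We show that this scale limits every line move, including exact resampling on the line.

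\begin{proposition}\label{prop:line}
For every nondegenerate $\alpha$-stable law and every line move in direction $v$, we have $\E|X_1-X_0|^2\le C\tau(v)^2$.
\end{proposition}
\begin{proof}
Write $\tau=\tau(v)$ and let $\Pi$ be the projection onto $v^\perp$. Let $U+\xi v$ be a conditionally independent copy of $U$ given $\Pi U$. Both $X_0$ and $X_1$ have density $p$, and $\Pi X_0=\Pi X_1$. Centring both at their common conditional mean gives
\[
\E|X_1-X_0|^2\le4\,\E\Var(\ip vU\mid\Pi U)=2\,\E\xi^2 .
\]
Let $m(u)=p(u)/\int_\R p(u+tv)\,dt$ be the conditional density on the line through $u$. Restrict the integral to $[0,\tau]$, and apply Jensen's inequality and Proposition~\ref{prop:shift}(b) with $k=2$. This gives
\[
\E\,m(U)^2\le\tau^{-3}\int_0^\tau\E\Bigl(\frac{p(U)}{p(U+tv)}\Bigr)^2dt\le e^6\tau^{-2}.
\]
Let a prime denote evaluation at $u+tv$. The density of $\xi$ at $t$ is $\int pm'\,du$, and
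\[
pm'=(pp')^{1/4}(pm^2)^{1/4}(p'm'^2)^{1/4}.
\]
By H\"older's inequality with exponents $2,4,4$ and Proposition~\ref{prop:shift}(c), this density is at most $e^3\tau^{-1}\exp\{-D_{1/2}(tv)/8\}$. By \eqref{eq:scale} and Proposition~\ref{prop:shift}(a), we have $D_{1/2}(tv)\ge|t/\tau|^\alpha$ whenever $|t/\tau|^\alpha\ge10$. Integration gives $\E\xi^2\le C\tau^2$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Stable distributions built on two orthonormal bases}\label{sec:kashin}

A theorem of \citet{Kas} provides an absolute constant $c_0\in(0,1]$ and, for every $d$, an orthogonal matrix $O$ such that $\|h\|_1+\|Oh\|_1\ge c_0\sqrt d\,|h|$ for all $h\in\R^d$. Let $\theta_1,\dots,\theta_{2d}$ be the coordinate vectors and the rows of $O$. We take
\[
\mathcal F[\pi](u)=\exp\Bigl\{-\frac12\sum_{j=1}^{2d}|\ip{\theta_j}u|^\alpha\Bigr\}.
\]
This is the law of $S+O^\top S'$, where the $2d$ coordinates of $S$ and $S'$ are independent, identically distributed symmetric stable variables. The measure $\sigma=\frac12\sum_j\delta_{\theta_j}$ is isotropic.

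\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $v$ be a unit vector, and let $\mathcal J$ be the set of $j$ with $|\ip{\theta_j}v|\ge c_0/(4\sqrt d)$. The other indices contribute at most $c_0\sqrt d/2$ to $\sum_j|\ip{\theta_j}v|$. Since $\sum_j\ip{\theta_j}v^2=2$, the Cauchy--Schwarz inequality gives $|\mathcal J|\ge c_0^2d/8$.

By Proposition~\ref{prop:shift}(a) and (d),
\[
D_5(h)\ge c\sum_j\Omega(|\ip{\theta_j}h|),\qquad
\Omega(t)=\int_0^\infty\frac{1-\cos rt}{(1+r)^{1+\alpha}}\,\frac{dr}{r^{1+\alpha}} .
\]
The substitution $r\mapsto r/t$ shows that $\Omega$ is increasing. By \eqref{eq:om2}, $\Omega(t)\ge c\,\omega(t)$ for $t\le1$. With $t_0=\sqrt{d/T}$, we obtain from \eqref{eq:om1}
\[
D_5(t_0v)\ge c\,|\mathcal J|\,\omega\bigl(c_0T^{-1/2}/4\bigr)\ge c .
\]
Since $D_5(tv)/t^\alpha$ is nondecreasing, $\tau(v)\le Ct_0$ in every direction. By Proposition~\ref{prop:line}, every line sampler $P$ satisfies
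\begin{equation}\label{eq:jump}
\E|X_1-X_0|^2\le Cd/T .
\end{equation}

By Lemma~\ref{lem:decay}, there is $r=r(\alpha)$ such that $G\le1/10$ on $[r,\infty)$. The functions $f_j(u)=\sin\ip{r\theta_j}u$ have mean zero under $p$, and
\[
\frac1{2d}\sum_j\E f_j(U)^2=\frac{1-G(2r)}2\ge\frac9{20},\qquad
\frac1{2d}\sum_j\mathcal E(f_j)\le\frac{r^2}{2d}\,\E|X_1-X_0|^2\le\frac CT .
\]
Start the chain from $\mu_j=(1+f_j)p\le2p$. By reversibility, and since $1-\lambda^n\le n(1-\lambda)$ for $\lambda\in[-1,1]$,
\[
2\|\mu_jP^n-p\|_{\mathrm{TV}}\ge\ip{f_j}{P^nf_j}_{L^2(p)}\ge\E f_j(U)^2-n\,\mathcal E(f_j).
\]
If $n=\tmix(P,\eps)$ is finite, averaging over $j$ gives $2/5\ge9/20-Cn/T$. Hence $n\ge cT$.
\end{proof}

\begin{remark}
The same loss occurs in the computation of the density values $\pi(x)=(2\pi)^{-d}C_p\,\E\cos\ip xU$. The variance of $\cos\ip xU$ is at least $1/2-\varphi(x)$. Averaging as above, we find an index $j$ such that $f(u)=\cos\ip{r\theta_j}u$ has $\Var_pf\ge cT\mathcal E(f)$. By the spectral theorem and Jensen's inequality, the integrated autocorrelation time of $f$ is at least $2\Var_pf/\mathcal E(f)-1\ge cT-1$.
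\end{remark}

\subsection{Stable distributions with a compound Poisson component}

The upper bound does not extend to all symmetric infinitely divisible laws. Here we also allow $\alpha=2$. Consider
\begin{equation}\label{eq:cp}
\mathcal F[\pi](u)=\exp\Bigl\{-d\,(|u|^2/d)^{\alpha/2}-\lambda d\,\bigl(1-e^{-b|u|^2/d}\bigr)\Bigr\}.
\end{equation}
This is a spherical stable vector plus an independent compound Poisson sum of centred Gaussian jumps. For $\alpha>1$, MHRW for $p$ with a proposal $\mathcal N(0,s^2\Id)$ is geometrically ergodic, by the sufficient condition in \citet[Proposition 1]{BI}.

\begin{proposition}
Let $0<\alpha\le2$. There is $b=b(\alpha)$ such that, for every $d\ge2$, some $\lambda\in[0,b]$ has the following property. For the law \eqref{eq:cp}, every line sampler $P$ for $p$ has $\tmix(P,1/5)\ge e^{d/4}/20$.
\end{proposition}
\begin{proof}
The law of $|U|^2/d$ is proportional to the measure
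\[
M(d\rho)=e^{-d\,\Phi(\rho)}\,\frac{d\rho}{\rho},\qquad\Phi(\rho)=\rho^{\alpha/2}-\tfrac12\log\rho+\lambda(1-e^{-b\rho}).
\]
Let $b\ge e^{20}$, $\rho_0=b^{-1/2}$ and $0\le\lambda\le b$. For $\rho\ge\rho_0$, the last term of $\Phi$ lies in $[\lambda-1,\lambda]$. Hence $\Phi\ge\lambda+3$ on $[\rho_0,2\rho_0]$ and $\Phi\le\lambda+2$ on $[1,2]$. So the shell $\{\rho_0\le|u|^2/d\le2\rho_0\}$ has probability at most $e^{-d}$.

For $\lambda=0$ we have $M((0,\rho_0])\le e^{-5d}<M([1,2])$. For $\lambda=b$ we have
\[
M([b^{-2},2b^{-2}])\ge e^{-d(3+\log b)}\log2,\qquad
M((\rho_0,\infty))\le e^{-d(b-1)}\tfrac2\alpha\Gamma(d/\alpha)d^{-d/\alpha}\le C^de^{-db}.
\]
The first quantity is the larger one if $b=b(\alpha)$ is large enough. By continuity, some $\lambda\in[0,b]$ gives probability $1/2$ to the ball $B=\{|u|^2\le\rho_0d\}$.

Suppose that a stationary line move in direction $v$ has $X_0\in B$ and $X_1\notin B$. Then either $X_1$ lies in the shell, or $|X_1|^2>2|X_0|^2$. In the second case $\ip v{X_1}^2>|X_1|^2/2$, because the component orthogonal to $v$ is unchanged. By spherical symmetry, this has probability at most $2e^{-d/4}$. So every line sampler has $\P(X_0\in B,X_1\notin B)\le3e^{-d/4}$. Starting from $\mu=2p\,1_B$, we get $\mu P^n(B^c)\le6ne^{-d/4}$, while mixing requires $\mu P^n(B^c)\ge3/10$.
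\end{proof}

\section{Discussion}\label{sec:disc}

For fixed $\alpha$, Theorem~\ref{thm:main} identifies $\max\{1,2/(1+2\alpha)\}$ as the worst-case dimension exponent of the best tuned random walk in the Fourier domain, from a warm start. The exponent is always below $2$, although the target is not log-concave for $\alpha<1$. We have not optimised the logarithmic factors, and the constants are not uniform in $\alpha$. The tuning uses the spectral measure through Lemma~\ref{lem:lewis}.

The lower bounds concern reversible chains that choose their directions independently of the state. They do not cover Langevin proposals, independence samplers or nonreversible chains. Finally, our results control the Markov chain only. The variance of the integrand in \eqref{eq:pars} and the computation of $C_p$ are separate costs of the method.

\end{document}
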